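# Four Choices Are Necessary and Sufficient for Efficiently Learning Interactions in Subset Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logit models of subset selection give each item a utility and add corrections for a few groups of items that interact. Finding these groups is difficult. Correlated tastes can imitate interactions, and even in a homogeneous population, general algorithms for interactions of order $r$ among $n$ items take time $n^{\Theta(r)}$. We show that when choice sets vary, the complexity of the problem is governed by the number of choices observed per individual, and that the threshold is exactly four. With four choices from each of $O(\log n)$ individuals, the interactions can be recovered in time $O(n^2\log^2 n)$ for every fixed order. The algorithm allows an arbitrary distribution of bounded tastes, assumes no decay of correlations, and never sees the choice sets. With two or three choices, $O(\log n)$ individuals still determine the interactions, but finding them is as hard as learning sparse parities with noise, even if the choice sets are revealed.

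## 1 INTRODUCTION

A shopper may value flour, yeast, and mozzarella together more than any pair of them would suggest. Benson, Kumar, and Tomkins [2] modeled such effects by adding corrections for a small family $H$ of subsets to an additive logit. They showed that the parameters are easy to fit once $H$ is known and that maximizing likelihood over $H$ is NP-hard. They then chose $H$ heuristically. Here we ask when the interacting groups that generated the data can provably be found.

We study this question for large baskets, where a correction applies to every basket containing the group, and for individuals whose tastes differ. There are two obstacles. First, items may be bought together only because the same people like them [10, 14]. Second, a group of $r$ items can interact while every $r-1$ of them look independent. With one universal choice set, this encodes sparse parity with noise, which is believed to require time $n^{\Omega(r)}$ [5, 13].

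Two ordinary features of choice data remove both obstacles. Choice sets vary, because items sell out or go unnoticed. Choices also come in *panels*, that is, several baskets from one individual facing one choice set. We determine how long a panel must be for the exponent of the running time to be independent of $r$.

| Choice sets | Panel length | Time to find the interactions |
|---|---|---|
| universal | any | $n^{\Omega(r)}$ [5, 13] |
| variable | at most 3 | $n^{\Omega(r)}$ (Theorem 4.1) |
| variable | at least 4 | $O(n^2\log^2 n)$ (Theorem 3.1) |

The lower bounds assume that sparse parity with noise is hard. Our contributions are as follows.

(i) We give a nearly quadratic algorithm for interactions of any fixed order from panels of length four. It finds the strong interactions even among an unbounded number of weak ones.

(ii) We show that conditioning four baskets to agree on a few random items suppresses almost all indirect correlations, while variation in the choice set keeps true interactions visible in pairwise statistics.

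(iii) We give an exact reduction from sparse parity with noise to panels of length three, together with an unconditional lower bound for statistical queries. Since two choices suffice statistically, the threshold is computational.

## 2 SUBSET CHOICE IN PANELS

We describe the utilities in Section 2.1 and the data in Section 2.2. Section 2.3 shows what can be learned when running time is not a concern.

### 2.1 Background on logit models with corrections

We identify a basket with a vector $x\in\{0,1\}^n$. We write $x_J$ for its restriction to $J$ and $x^T=\prod_{j\in T}x_j$. Let $H$ be a family of sets of sizes between $2$ and $r$, with nonzero corrections $W_T$, and put $W_T=0$ for $T\notin H$. An individual with item utilities $V$ values $x$ at

$$U(x)=\sum_i V_ix_i+\sum_{T\in H}W_Tx^T$$

plus an independent Gumbel error. Given a choice set $C$, utility maximization yields a random basket $X$ with

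$$\Pr[X=x\mid V,C]\propto e^{U(x)},\qquad x\subseteq C. \tag{1}$$

If all sets in $H$ have size $r$, conditioning on a basket of size $r$ gives the fixed-size sparse model of [2] without repeated items. For $r=2$, Equation (1) is the multivariate logit [18]. In general it is a binary Markov random field of order $r$.

Two items are *neighbors* if some set in $H$ contains both. This defines the *interaction graph*, with neighborhoods $N(i)$. Let $\partial_j$ denote the difference between setting $x_j=1$ and $x_j=0$, and put

$$f_i(x)=\partial_iU(x)=V_i+\sum_{T\ni i}W_Tx^{T\setminus i}.$$

For $i\in C$, the probability that $X_i=1$ given all other coordinates is $\sigma(f_i(X))$, where $\sigma(t)=1/(1+e^{-t})$. Equation (1) also gives the following.

**Observation 2.1.** *The law of $X$ given $(V,C\setminus R)$ equals its law given $(V,C)$ and $X_R=0$.*

### 2.2 Heterogeneous tastes and variable choice sets

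A *panel of length $k$* is generated by drawing $(V,C)$ from an unknown joint distribution and then drawing $k$ independent baskets $X^{(1)},\dots,X^{(k)}$ from Equation (1). Different panels are independent and share $W$. We use three assumptions, with $0<\alpha\le1\le\lambda$ and $0<\rho\le 1/2$.

**(A1) Bounded width.** Almost surely, $|V_i|+\sum_{T\ni i}|W_T|\le\lambda$ for all $i$.

**(A2) Variable availability.** For each item $l$, $\Pr[l\in C\mid V,\,C\setminus l]\in[\rho,1-\rho]$.

**(A3) Nondegeneracy.** Every inclusion-maximal $T\in H$ has $|W_T|\ge\alpha$.

Assumptions like (A1) and (A3) are standard in structure learning [9, 11, 13]. Together they bound the degree by $d=\lfloor r\lambda/\alpha\rfloor$. Assumption (A2) covers independent stock-outs and independent random consideration [15], and it lets availability depend on tastes. Throughout, constants in $O(\cdot)$ may depend on $r,\lambda,\rho,\alpha$, except when they appear in an exponent.

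Put $\delta=\sigma(-\lambda)$. By (A1), an available item is chosen with probability in $[\delta,1-\delta]$, given any information about the other coordinates of the basket.

Part of our result does not need (A3). Call $T$ *dominant* if $|W_T|-\sum_{T'\supsetneq T}|W_{T'}|\ge\alpha$, and let $N^*(i)$ consist of the items that share a dominant set with $i$. Under (A3), maximal sets are dominant, so $N^*(i)=N(i)$.

**Observation 2.2.** *Let $T$ be dominant and let $i,j\in T$ be distinct. For every setting of $x$ outside $T$, some setting on $T\setminus\{i,j\}$ gives $|\partial_jf_i(x)|\ge\alpha2^{2-r}$.*

Indeed, the alternating sum of $\partial_jf_i$ over these at most $2^{r-2}$ settings is $W_T+\sum_{T'\supsetneq T}W_{T'}x^{T'\setminus T}$, which has absolute value at least $\alpha$.

### 2.3 What two choices determine

Two choices eliminate tastes, by the conditional likelihood argument of Chamberlain [6]. For $B\not\ni i$ and $z,z'\in\{0,1\}^B$, define

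$$\ell_B(z,z')=\log\frac{\Pr[X_i^{(1)}=1,\ X_i^{(2)}=0,\ X^{(1)}_B=z,\ X^{(2)}_B=z']}{\Pr[X_i^{(1)}=0,\ X_i^{(2)}=1,\ X^{(1)}_B=z,\ X^{(2)}_B=z']}.$$

Suppose $B\supseteq N(i)$. Given any $(V,C)$, the numerator is $e^{f_i(z)-f_i(z')}$ times the denominator, and both vanish if $i\notin C$. This factor does not depend on $V$, so

$$\ell_B(z,z')=f_i(z)-f_i(z'). \tag{2}$$

**Proposition 2.3.** *Assume (A1)–(A3). Each of the following can be done from panels of length two, with probability at least $1-1/n$.*

*(i) Recover the interaction graph from $O(\log n)$ panels in time $O(n^{O(d)})$.*

*(ii) Given the graph, estimate every $W_T$ within $\epsilon\le 1$ from $O(\epsilon^{-2}\log n)$ panels in time $O(\epsilon^{-2}n\log n)$.*

PROOF. Both probabilities in $\ell_B$ are at least $(\rho\delta^2)^{|B|+1}$. By Hoeffding's inequality, $O(\epsilon^{-2}\log n)$ panels therefore estimate $\ell_B$ within $\epsilon$, simultaneously for all $i$ and all $|B|\le2d$.

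For (i), consider a set $A\not\ni i$ of size at most $d$. If $A\supseteq N(i)$, then $\ell_B(z,z')=0$ whenever $B\supseteq A$ and $z,z'$ agree on $A$. If $A$ misses a neighbor $j$, take $B=A\cup N(i)$. Observation 2.2 gives $z,z'$ that differ only at $j$ and have $|\ell_B(z,z')|\ge\alpha2^{2-r}$. Exhaustive search thus finds $N(i)$ as the smallest set of the first kind.

For (ii), if $i\in T\subseteq N(i)\cup\{i\}$ and $2\le|T|\le r$, Equation (2) gives

$$W_T=\sum_{R\subseteq T\setminus i}(-1)^{|T|-1-|R|}\,\ell_{N(i)}(\mathbf 1_R,0).$$

It suffices to estimate each term within $\epsilon2^{-r}$. All other corrections are zero. □

The remaining difficulty is to find the graph quickly.

## 3 PANELS OF LENGTH FOUR

This section proves our main result.

**THEOREM 3.1.** *Fix $r,\lambda,\rho,\alpha$, and assume (A1) and (A2). There is an algorithm that reads only the baskets in $O(\log n)$ panels of length four, runs in time $O(n^2\log^2n)$, and with probability at least $1-1/n$ outputs:*

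*(i) for each item $i$, a list of $O(1)$ items that contains $N^*(i)$; and*

*(ii) the exact interaction graph, if (A3) also holds.*

Part (i) needs no bound on the degree. In case (ii), Proposition 2.3 supplies the corrections. It also gives $H$ itself if every correction has magnitude at least $\alpha$.

We define a score for pairs of items, show that it can be made small for most items, and show that it stays large for some neighbors until $N^*(i)$ has been found. A reweighting algorithm combines these facts. We fix an item $i$ throughout and write $f=f_i$.

### 3.1 A score for pairs of items

For $J\not\ni i$, let $E_J$ be the event that the four baskets agree on $J$. By convexity,

$$\Pr[E_J\mid V,C]=\sum_{z\in\{0,1\}^J}\Pr[X_J=z\mid V,C]^4\ge8^{-|J|}. \tag{3}$$

Let $\mathbb E_J$ denote expectation conditional on $E_J$, and let $z$ be the common restriction to $J$. Given $E_J$ and $(V,C,z)$, the four baskets are still independent, each distributed as $X$ given $V$, $C$, and $X_J=z$. For $l\ne i$, define

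$$c_l(V,C,z)=\operatorname{Cov}(X_i,X_l\mid V,C,X_J=z),\qquad s_J(l)=\mathbb E_J[c_l^2].$$

One panel does not determine $c_l$, but the *score* $s_J(l)$ is observable. Put $\Delta_l^{ab}=(X_i^{(a)}-X_i^{(b)})(X_l^{(a)}-X_l^{(b)})$. Then $\Delta_l^{12}$ and $\Delta_l^{34}$ are conditionally independent with mean $2c_l$, so

$$s_J(l)=\tfrac14\,\mathbb E_J\big[\Delta_l^{12}\Delta_l^{34}\big]. \tag{4}$$

### 3.2 Suppressing indirect correlations

Long-range dependence can give high scores to a constant fraction of all items. The pinning lemma [16, 17] removes such dependence by conditioning on random coordinates. It does not apply directly here, since conditioning on $E_J$ reweights $(V,C,z)$ by factors that can be exponential in $|J|$. The next lemma holds under this reweighting.

**Lemma 3.2.** *Let $q$ be a distribution on the items other than $i$, and let $m\ge1$. Draw $t$ uniformly from $\{0,\dots,m-1\}$, and let $J$ consist of $t$ independent draws from $q$. With probability at least $8^{-m}/(2m)$,*

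$$\sum_lq_l\,s_J(l)\le m^{-1/2}.$$

PROOF. Let $Q=\sum_lq_l\mathbf 1[E_{\{l\}}]\in[0,1]$ be the weight of the items on which the four baskets agree. For fixed $t$, draw $J$ and a panel independently, and let $\mathbb E^t$ and $\operatorname{Var}^t$ refer to this joint experiment conditioned on $E_J$. Given the panel, $E_J$ has probability $Q^t$. Hence, with $h_t=\mathbb E[Q^{t+1}]/\mathbb E[Q^t]\in(0,1]$,

$$\mathbb E^t[Q]=h_t,\qquad\operatorname{Var}^t(Q)=h_t(h_{t+1}-h_t).$$

So $h_t$ is nondecreasing, and the variances sum to at most $1$. Fix $t<m$ with $\operatorname{Var}^t(Q)\le1/m$.

Now condition further on $(J,V,C,z)$, which makes the baskets independent and identically distributed. Let $p_l$ be the conditional mean of $X_l$, and put $\Phi=(X_i^{(1)}-p_i)(X_i^{(2)}-p_i)$. This variable has mean zero and standard deviation at most $1/4$. Summing over the common value of item $l$ gives

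$$\mathbb E\big[\Phi\,\mathbf 1[E_{\{l\}}]\big]=c_l^2\big(p_l^2+(1-p_l)^2\big)\ge c_l^2/2.$$

By Cauchy–Schwarz, still under this conditioning,

$$\sum_lq_lc_l^2\le2\operatorname{Cov}(\Phi,Q)\le\tfrac12\sqrt{\operatorname{Var}(Q)}.$$

Averaging, and using Jensen's inequality and the law of total variance, we get

$$\mathbb E^t\Big[\sum_lq_ls_J(l)\Big]\le\tfrac12\sqrt{\operatorname{Var}^t(Q)}\le\frac1{2\sqrt m}.$$

By Markov's inequality, $J$ has the required property with probability at least $1/2$ given $E_J$. By Equation (3), it does so with probability at least $8^{-m}/2$ unconditionally. This value of $t$ is drawn with probability $1/m$. □

### 3.3 Detecting true interactions

We first check that conditioning on $E_J$ leaves availability random, with a constant that does not depend on $J$. Give each item one of three *states*: absent from $C$, available but not in $X^{(1)}$, or in $X^{(1)}$. Put $\kappa=\rho\delta^8/3$.

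**Lemma 3.3.** *Given $E_J$, $V$, and the states of all other items, each state of an item $l$ has probability at least $\kappa$.*

PROOF. Given $E_J$ and $V$, the probability of choice set $C$ and first basket $x$ is proportional to

$$\Pr[C\mid V]\cdot\Pr[X=x\mid V,C]\cdot\Pr[X_J=x_J\mid V,C]^3.$$

Fix the other states, and let $P$ be the law of a basket when $l$ is available. For $B=[n]$ or $B=J$, consider the ratio

$$\Pr[X_B=x_B\mid V,C]\,\big/\,P(X_{B\setminus l}=x_{B\setminus l}),$$

whose denominator does not depend on the state of $l$. If $l$ is available, the ratio is either $1$ or a conditional probability of $x_l$. If $l$ is absent, Observation 2.1 shows that it equals $P(X_l=0\mid X_{B\setminus l}=x_{B\setminus l})/P(X_l=0)$. In every case it lies in $[\delta,1/\delta]$. By (A2), the three states therefore have weights in $[\rho\delta^4,\delta^{-4}]$, up to a common factor. □

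Now define

$$\omega_l=\frac1{r\lambda}\sum_{T\ni i,l}|W_T|\quad(l\neq i),\qquad\gamma=\frac{\delta^2\alpha^2}{2r\lambda}\Big(\frac{\kappa^2}8\Big)^r.$$

The weights $\omega_l$ vanish outside $N(i)$, and by (A1) they sum to at most $1$. They are used only in the analysis.

**Lemma 3.4.** *If $N^*(i)\not\subseteq J$, then $\sum_l\omega_l\sqrt{s_J(l)}\ge2\gamma$.*

PROOF. Covariances and variances in this proof are conditional on $V$, $C$, and $X_J=z$. We bound $\Gamma=\mathbb E_J[\operatorname{Cov}(X_i,f(X))]$ in two ways.

*Lower bound.* Take a dominant set $T$ containing $i$ and another item $j\notin J$. If $i\notin C$, the covariance is zero. If $i\in C$, then

$$\operatorname{Cov}(X_i,f)=\operatorname{Cov}(\sigma(f),f)\ge(\delta/2)\operatorname{Var}(f),$$

because $\sigma'\ge\delta(1-\delta)\ge\delta/2$ on $[-\lambda,\lambda]$. If also $j\in C$, conditioning on every coordinate except $j$ shows that $\operatorname{Var}(f)$ is at least $\delta/2$ times the conditional mean of $(\partial_jf)^2$. Thus

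$$\Gamma\ge\frac{\delta^2}4\,\mathbb E_J\Big[\mathbf 1[i,j\in C]\,\big(\partial_jf(X^{(1)})\big)^2\Big].$$

Condition on $V$ and the states outside $T$. By Lemma 3.3, with probability at least $\kappa^r$ all of $T$ is available and $X^{(1)}$ takes the setting from Observation 2.2. Hence

$$\Gamma\ge\delta^2\alpha^2(\kappa/4)^r. \tag{5}$$

*Upper bound.* We express a higher-order correlation through pairwise correlations in nearby choice sets. Suppress the conditioning on $V$ and $z$, and let $a(C)$ be the conditional mean of $X_i$. For $R$ disjoint from $J\cup\{i\}$, Observation 2.1 gives

$$\operatorname{Cov}(X_i,\mathbf 1[X_R=0])=\Pr[X_R=0\mid C]\,\big(a(C\setminus R)-a(C)\big).$$

For $R=\{l\}$, the left side is $-c_l(C)$. In general, write $R=\{l_1,\dots,l_k\}$ and $C_b=C\setminus\{l_1,\dots,l_{b-1}\}$. The probability $\Pr[X_R=0\mid C]$ is the product of the numbers $\Pr[X_{l_b}=0\mid C_b]$, so it is at most each of them. Telescoping $a(C\setminus R)-a(C)$ therefore gives

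$$\big|\operatorname{Cov}(X_i,\mathbf 1[X_R=0])\big|\le\sum_{b=1}^k|c_{l_b}(C_b)|. \tag{6}$$

By Lemma 3.3, an item $l\notin J$ is absent with probability at least $\kappa$ given $E_J$ and $(V,C\setminus l,z)$. So every nonnegative function $\varphi$ satisfies

$$\mathbb E_J[\varphi(V,C\setminus l,z)]\le\kappa^{-1}\,\mathbb E_J[\varphi(V,C,z)].$$

Apply this repeatedly to Equation (6), and use $\mathbb E_J|c_l|\le\sqrt{s_J(l)}$. For $|R|\le r$, we obtain

$$\mathbb E_J\big|\operatorname{Cov}(X_i,\mathbf 1[X_R=0])\big|\le\kappa^{-r}\sum_{l\in R}\sqrt{s_J(l)}.$$

Given $X_J=z$, each monomial $X^{T\setminus i}$ of $f$ is either zero or equal to $X^B$, where $B=T\setminus(J\cup\{i\})$. Since $X^B=\sum_{R\subseteq B}(-1)^{|R|}\mathbf 1[X_R=0]$,

$$\Gamma\le\Big(\frac2\kappa\Big)^r\sum_{T\ni i}|W_T|\sum_{l\in T\setminus i}\sqrt{s_J(l)}=r\lambda\Big(\frac2\kappa\Big)^r\sum_l\omega_l\sqrt{s_J(l)}.$$

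Comparing with Equation (5) proves the lemma. □

### 3.4 Constructing the graph

Lemma 3.4 does not say which neighbors score highly, and these may change with $J$. We therefore increase the weights of high-scoring items gradually, as in Clarkson's method [8].

Set $m=\lceil144/\gamma^6\rceil$ and $L=\lceil8\gamma^{-1}\log_2n\rceil$. Let $\hat s_J(l)$ be the empirical version of Equation (4), and let

$$F(J)=\{l\ne i:\hat s_J(l)\ge3\gamma^2/4\}.$$

**Algorithm for item $i$.** Start with weight $w_l=1$ for each $l\ne i$.

1. Repeat for $L$ rounds. Let $q$ be proportional to $w$. Draw sets $J$ as in Lemma 3.2 until one has $q(F(J))\le\gamma/6$. Accept this set, and double the weights on $F(J)$.
2. Output the list $A$ of items that belong to more than half of the accepted sets.
3. Declare $j\in A$ a neighbor of $i$ if $j\in F(A\setminus j)$.

PROOF OF THEOREM 3.1. *Estimation.* For $|J|\le2m$, Equations (3) and (4) express $s_J(l)$ as a ratio of means of bounded variables, with denominator at least $8^{-2m}$. There are at most $n^{2m+2}$ triples $(i,l,J)$. By Hoeffding's inequality, $2^{O(m)}\log n$ panels make all the estimates accurate within $\gamma^2/4$, with probability at least $1-1/(2n)$. Assume this event. Then

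$$\{l:s_J(l)\ge\gamma^2\}\subseteq F(J)\subseteq\{l:s_J(l)\ge\gamma^2/2\}. \tag{7}$$

*Running time.* A set satisfying the conclusion of Lemma 3.2 has $q(F(J))\le2/(\gamma^2\sqrt m)\le\gamma/6$. Each draw is thus accepted with conditional probability at least $p=8^{-m}/(2m)$. Over all items we need $nL$ acceptances, and we stop after $\lceil 2nL/p\rceil$ draws. By a Chernoff bound, this limit is too small with probability at most $e^{-nL/4}\le1/(2n)$. Scores are computed only when needed, so each draw costs $O(n\log n)$. The total is $O(n^2\log^2n)$.

*Part (i).* Call a round *bad* if its accepted set $J$ does not contain $N^*(i)$. In a bad round, Lemma 3.4, Equation (7), and $s_J\le1$ give

$$2\gamma\le\sum_l\omega_l\sqrt{s_J(l)}\le\gamma+\omega(F(J)).$$

So the potential $\sum_l\omega_l\log_2w_l$ grows by at least $\gamma$ in each bad round. It starts at zero and never decreases. The total weight grows by a factor of at most $1+\gamma/6\le2^{\gamma/4}$ per round, so the final potential is at most

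$$\max_l\log_2w_l\le\log_2n+\gamma L/4\le3\gamma L/8.$$

At most $3L/8$ rounds are therefore bad, and $N^*(i)\subseteq A$. Each accepted set has fewer than $m$ items, so $|A|\le2m$.

*Part (ii).* Now $N(i)=N^*(i)\subseteq A$. Let $j\in A$ and $J=A\setminus j$. If $j\notin N(i)$, then $J\supseteq N(i)$. In that case $X_i$ is independent of $X_j$ given $(V,C,X_J)$, and $s_J(j)=0$. If $j\in N(i)$, then Lemma 3.4 applies. Non-neighbors have $\omega_l=0$, and the other neighbors lie in $J$ and have score zero. Hence $s_J(j)\ge4\gamma^2$. By Equation (7), Step 3 is correct in both cases. □

## 4 PANELS OF LENGTH THREE

The score in Equation (4) uses four baskets. We now show that no other method can make do with three, unless sparse parities are easy.

In *sparse parity with noise*, there is a hidden set $T\ni1$ of size $r$. We receive independent vectors $y\in\{\pm1\}^n$ with density $1+\frac12\prod_{j\in T}y_j$ relative to the uniform distribution, and must find $T$. Equivalently, $y_1$ is a parity of $r-1$ uniform bits, flipped with probability $1/4$. The best known algorithms take time $n^{\Theta(r)}$ [19], and this is widely conjectured to be necessary.

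**THEOREM 4.1.** *For each $r\ge2$ there is $\alpha=2^{-O(r)}$ with the following property. Suppose an algorithm recovers the interaction graph from panels of length three, with the choice sets revealed, for all models satisfying (A1)–(A3) with $\lambda=2$ and $\rho=1/16$. Then sparse parity with noise can be solved with the same number of samples, the same success probability, and $O(n)$ additional expected time per sample.*

The idea is that the product of any two of three signs equals the remaining sign times the product of all three. The latter product depends only on how often each item was bought, so a suitable distribution of tastes can cancel it.

PROOF. *A reference model.* Let the items be independent, with no corrections. Item $j$ is absent with probability $1/14$. Independently, its utility $v_j$ takes the values $-\ln5,-\ln2,\ln2,\ln5$ with probabilities $\frac1{13},\frac6{13},\frac1{13},\frac5{13}$. Write $\mathbb E_0$ for expectation in this model.

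Put $Y_j^{(a)}=2X_j^{(a)}-1$, and let $\tau_j$ be its mean given $(v,C)$. Then $\tau_j$ takes the values $-1,-\frac23,-\frac13,\frac13,\frac23$ with probabilities $\frac1{14},\frac1{14},\frac6{14},\frac1{14},\frac5{14}$. Direct calculation gives $\mathbb E_0\tau_j=\mathbb E_0\tau_j^3=0$. Hence each of

$$Y_j^{(1)},\qquad Y_j^{(2)},\qquad Y_j^{(3)},\qquad Y_j^{(1)}Y_j^{(2)}Y_j^{(3)} \tag{8}$$

is a uniform sign.

Let $D_j$ denote the data on item $j$, namely its availability and its three signs. We claim that some function $u$ satisfies

$$\mathbb E_0[u(\tau_j)\mid D_j]=Y_j^{(1)}Y_j^{(2)}Y_j^{(3)}. \tag{9}$$

Setting $u(-1)=-1$ handles an absent item. For an available item, both sides depend only on the number $k\in\{0,1,2,3\}$ of purchases. This gives four linear equations in the other four values of $u$. Up to positive row and column scalings, their matrix is $(e^{kv})_{k,v}$, an invertible Vandermonde matrix. This proves the claim. Fix an integer $K\ge\max|u|$, which is an absolute constant.

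*Planting an interaction.* Set $\theta=\alpha=(3K)^{-r}/100$, and define

$$\chi(x)=\prod_{j\in T}(2x_j-1),\qquad Z=1+\theta\prod_{j\in T}\tau_j.$$

Give the basket $x$ the utility $\sum_jv_jx_j+\operatorname{artanh}(\theta)\chi(x)$. Given $(v,C)$, a basket then has density $(1+\theta\chi)/Z$ relative to the reference model. Draw $(v,C)$ with the positive density

$$g=\frac{Z^3\big(1-\theta\prod_{j\in T}u(\tau_j)\big)}{1-\theta^4}$$

relative to the reference model. We verify below that $\mathbb E_0g=1$.

Write $\chi_a=\chi(X^{(a)})$ and $\Pi=\chi_1\chi_2\chi_3$. In the joint density of $(v,C)$ and three baskets, the factor $Z^3$ cancels. Averaging over $v$ with Equation (9) and the independence of items, we find that the observed data have density

$$\frac{(1-\theta\Pi)(1+\theta\chi_1)(1+\theta\chi_2)(1+\theta\chi_3)}{1-\theta^4}.$$

Since $\chi_1\chi_2=\Pi\chi_3$, and similarly for the other pairs,

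$$\prod_{a=1}^3(1+\theta\chi_a)=1+\theta^3\Pi+\theta(1+\theta\Pi)(\chi_1+\chi_2+\chi_3).$$

Using $\Pi^2=1$, the density simplifies to

$$1+\beta(\chi_1+\chi_2+\chi_3-\Pi),\qquad\beta=\frac\theta{1+\theta^2}. \tag{10}$$

The signs in (8) are uniform, so this has reference mean $1$. Therefore $\mathbb E_0g=1$.

*The assumptions.* Expand $\chi(x)=\sum_{B\subseteq T}(-1)^{r-|B|}2^{|B|}x^B$. Drop the constant term and absorb the linear terms into $V$, which is then a fixed shift of $v$. The width is at most $\ln5+2\cdot3^{r-1}\operatorname{artanh}\theta<2$, which gives (A1). The only maximal correction is $T$, of magnitude $2^r\operatorname{artanh}\theta\ge\alpha$, which gives (A3).

The largest and smallest values of $g$ differ by a factor of at most $(101/99)^4<1.1$. Given $V$ and the rest of $C$, presence and absence of an item thus each have probability at least $1/(14\cdot1.1)>1/16$. This gives (A2). The interaction graph is a clique on $T$, so it reveals $T$.

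*The reduction.* Take a parity sample $y$. With probability $1-8\beta$, replace $y_1$ by a fresh uniform sign, so that the density becomes $1+4\beta\prod_{j\in T}y_j$. Choose one of the four statistics in (8) uniformly, and call it $\psi$. If it is the last one, flip $y_1$. Independently for each $j$, draw $D_j$ from the reference model conditioned on $\psi(D_j)=y_j$.

Since $\psi(D_j)$ is a uniform sign in the reference model, the output has density $1\pm4\beta\prod_{j\in T}\psi(D_j)$ given $\psi$. The sign is negative exactly for the last statistic. Averaging over $\psi$ gives Equation (10). We have thus produced an exact panel from the planted model without knowing $T$. □

The same construction gives an unconditional bound, by the method of Blum et al. [3]. A *statistical query* of tolerance $\zeta$ returns the mean of a $[-1,1]$-valued function of a panel, up to an adversarial error of $\zeta$.

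**Observation 4.2.** *For uniformly random $T$ of size $r$, an algorithm making $M$ statistical queries to panels of length three finds $T$ with probability at most $(M\zeta^{-2}+1)/\binom nr$.*

To check this, note that the functions $\beta(\chi_1+\chi_2+\chi_3-\Pi)$ have norm at most $1$ in the reference model. They are orthogonal for distinct sets $T$, because an item in only one of the sets contributes a factor of mean zero. By Bessel's inequality, the reference mean is a valid answer to a query for all but $\zeta^{-2}$ sets. For each setting of its random bits, the algorithm therefore gives the same output on all but $M\zeta^{-2}$ sets.

## 5 RELATED WORK

Benson, Kumar, and Tomkins [2] treat variable choice sets as a generalization of universal ones, from which they inherit worst-case hardness. We study recovery of the generating model, where variation helps, and we do not address worst-case likelihood maximization. Separating complementarity from correlated tastes is a longstanding problem in marketing and econometrics [10, 14], including with panels [20]. That work mainly concerns identification and estimation for a few goods.

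For a single Markov random field, Bresler [4] learns bounded-degree pairwise models in nearly quadratic time. Klivans and Meka [13] and Hamilton, Koehler, and Moitra [11] learn models of order $r$ in time $n^{O(r)}$. The lower bound on $\Gamma$ in Lemma 3.4 follows the anticoncentration arguments in these papers. Encoding a parity as an interaction comes from [5, 13]. The cancellation over three baskets is the new part of Theorem 4.1.

The closest algorithmic result is that of Gaitonde, Moitra, and Mossel [9], who learn bounded-degree models of any fixed order in nearly quadratic time from Glauber dynamics. They also estimate a squared effect from repeated observations, and they show that a shorter local statistic fails. Their data reveal single-site updates with the other sites held fixed, whereas our baskets are redrawn completely and come from a mixture. Varying the input distribution also helps in learning Boolean functions, through several product distributions [1], a smoothed product distribution [12], or a smoothed Markov random field [7]. Those algorithms take many samples from each distribution.

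Estimating a squared covariance with four replicas is standard in the study of spin glasses [21], as is controlling overlaps by convexity. Lemma 3.2 uses these ideas to obtain a version of the pinning lemma [16, 17] that can be observed in short panels.

## 6 DISCUSSION

With heterogeneous tastes and variable choice sets, two choices per individual determine the interactions. Four choices make them computable with an exponent independent of their order, and three do not unless sparse parities are easy.

The results have three main limitations. First, the constants in Theorem 3.1 are doubly exponential in $r$ and $\lambda$, so the algorithm as analyzed is not practical. Second, the assumptions describe baskets containing a constant fraction of the items, with a choice set that stays fixed within each panel. Third, the hard instance uses a slight dependence among tastes and availabilities. Whether fewer than four choices suffice when stock-outs are exactly independent of each other and of tastes remains open.

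## REFERENCES

[1] J. Arpe and E. Mossel. 2010. Application of a generalization of Russo's formula to learning from multiple random oracles. *Combinatorics, Probability and Computing* 19.

[2] A. R. Benson, R. Kumar, and A. Tomkins. 2018. A discrete choice model for subset selection. In *WSDM*.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

[4] G. Bresler. 2015. Efficiently learning Ising models on arbitrary graphs. In *STOC*.

[5] G. Bresler, D. Gamarnik, and D. Shah. 2014. Structure learning of antiferromagnetic Ising models. In *NIPS*.

[6] G. Chamberlain. 1980. Analysis of covariance with qualitative data. *Review of Economic Studies* 47.

[7] G. Chandrasekaran and A. Klivans. 2025. Learning juntas under Markov random fields. arXiv preprint.

[8] K. L. Clarkson. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.

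[9] J. Gaitonde, A. Moitra, and E. Mossel. 2024. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

[10] M. Gentzkow. 2007. Valuing new goods in a model with complementarity: Online newspapers. *American Economic Review* 97.

[11] L. Hamilton, F. Koehler, and A. Moitra. 2017. Information theoretic properties of Markov random fields, and their algorithmic applications. In *NIPS*.

[12] A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. 2009. Learning and smoothed analysis. In *FOCS*.

[13] A. Klivans and R. Meka. 2017. Learning graphical models using multiplicative weights. In *FOCS*.

[14] P. Manchanda, A. Ansari, and S. Gupta. 1999. The "shopping basket": A model for multicategory purchase incidence decisions. *Marketing Science* 18.

[15] P. Manzini and M. Mariotti. 2014. Stochastic choice and consideration sets. *Econometrica* 82.

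[16] A. Montanari. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

[17] P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

[18] G. J. Russell and A. Petersen. 2000. Analysis of cross category dependence in market basket selection. *Journal of Retailing* 76.

[19] G. Valiant. 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* 62.

[20] R. Wang. 2021. Semiparametric identification and estimation of substitution patterns. Working paper.

[21] A. P. Young and H. G. Katzgraber. 2004. Absence of an Almeida–Thouless line in three-dimensional spin glasses. *Physical Review Letters* 93.
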